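# Exact Size Dependence of the Safe Region in Gradient-based Cooperative Control of quasi-LPV Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of gradient-coupled quasi-linear parameter varying (qLPV) vehicles to a source can be certified by a linear matrix inequality (LMI) that does not depend on the number $N$ of vehicles. The certificate is local, however, and the initial error it allows per vehicle is of order $N^{-1/2}$. This paper determines how much of that loss is real. Weighted undirected networks with prescribed bounds on the degree and on the smallest grounded eigenvalue are considered. In the worst case, the largest initial error that keeps every vehicle in a fixed small neighborhood of its equilibrium is shown to be $N^{-\gamma+o(1)}$. The exponent $\gamma\in[0,1/2)$ is given explicitly by the frequency response of one vehicle, and the worst networks are tree-like with informed leaves. Secondly, the optimal trade-off between $\gamma$ and the convergence rate is determined. Finally, the loss is shown to disappear on graphs of subexponential growth.

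## 1. Introduction

In cooperative source-seeking, vehicles follow the gradient of a function that combines a formation potential with a scalar field. Datar et al. (2023) analyze such dynamics for qLPV vehicles and reduce the analysis to a single-vehicle LMI. A qLPV model is valid only while each vehicle stays in its scheduling range, so their result requires the stacked initial error to lie in a Euclidean ball. The radius of this ball is independent of $N$, but it is shared by all vehicles. It is therefore natural to ask whether a larger group really has to be deployed more accurately.

Related questions have been studied under the heading of scalability. Seiler et al. (2004) study the amplification of disturbances along vehicle strings. Besselink and Knorn (2018) give sufficient conditions for size-independent bounds in the maximum norm. Tegling et al. (2023) show that stability can be lost as a network grows, because Laplacian eigenvalues approach zero. In the present setting the eigenvalues stay in a fixed interval $[m,L]$, so the size dependence has a different cause.

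The relevant tool is the $\ell^p$ spectrum of the Laplacian. On a homogeneous tree it is a filled ellipse (Figà-Talamanca and Picardello, 1983). Under subexponential growth it does not depend on $p$ (Sturm, 1993; Bauer et al., 2013). Liskevich and Perelmuter (1995) confine it to a sector for every symmetric sub-Markovian generator, and Haase et al. (2016) give a proof by reduction to two points. To the best of our knowledge, the exact worst-case dependence on $N$ has not been determined, even for linear vehicles.

The contributions are as follows:

1. The sector is refined to a union of tree ellipses that accounts for both the degree bound and the spectral gap (see Lemma 3).
2. The worst-case admissible initial error of non-linear vehicles is shown to be $N^{-\gamma+o(1)}$, with $\gamma$ given by formula (6) (see Theorem 6).
3. At fixed bandwidth, the best local convergence rate compatible with $\gamma\le\bar\gamma$ is shown to be $(L/m)^{-\beta+o(1)}$, where $\beta=\pi/(2\pi-2\arcsin(1-2\bar\gamma))$ (see Theorem 7).
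4. On graphs of subexponential growth, the LMI is shown to guarantee a size-independent admissible error, also under vehicle-wise multiplicative noise (see Theorem 8).

### Notation

The Euclidean norm is denoted by $|\cdot|$ and the imaginary unit by $j$. For a stacked real or complex vector $x=(x_1,\dots,x_N)$ and $0<s\le1$, let
$$\|x\|_{[s]}=\Big(\sum_i|x_i|^{1/s}\Big)^{s},\qquad \|x\|_\infty=\max_i|x_i|.$$
Thus $\|\cdot\|_{[s]}$ is the $\ell^{1/s}$ norm. It is non-decreasing in $s$, and $\|x\|_\infty\le\|x\|_{[s]}\le N^s\|x\|_\infty$. Induced norms are written in the same way. The set of $m$-strongly convex functions with $L$-Lipschitz gradient is $\mathcal S(m,L)$. The letter $K$ denotes constants that may change from line to line and never depend on $N$ or on time.

## 2. Problem Setup

Consider $N$ identical vehicles with positions $y_i\in\mathbb R^d$. Together with its local controller, vehicle $i$ obeys
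$$\dot\eta_i=A_G(\rho_i)\eta_i+B_G(\rho_i)u_i,\qquad y_i=C_G(\rho_i)\eta_i,\qquad \rho_i=g(\eta_i). \tag{1}$$
The model matrices are Lipschitz on a compact scheduling set $\mathcal P$.

Let $\mathcal L$ be the Laplacian of an undirected graph with non-negative edge weights. Let $\mathcal V_l$ be the set of informed agents and $E$ its diagonal indicator matrix. For a field $\psi$ and a formation reference $r$, the input is
$$u=\nabla f(y)+e,\qquad f(y)=\tfrac12(y-r)^T(\mathcal L\otimes I_d)(y-r)+\sum_{i\in\mathcal V_l}\psi(y_i). \tag{2}$$
The noise $e$ is zero except in Theorems 1 and 8. Constants $0<m<L$ are fixed, and $D=(L+m)/2$.

**Assumption 1.**

(a) Every position $\bar y$ has a rest state $\bar\eta$ such that $A_G(\rho)\bar\eta=0$ and $C_G(\rho)\bar\eta=\bar y$ for all $\rho\in\mathcal P$, and $g(\bar\eta+x)=g(x)$.

(b) On a ball $|x|\le\bar c$ with $\bar c>0$, the map $g$ is Lipschitz and takes values in $\mathcal P$.

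(c) At $\rho=g(0)$ the model matrices are $A\otimes I_d$, $B\otimes I_d$ and $C\otimes I_d$, and $A+\mu BC$ is Hurwitz for all $\mu\in[m,L]$.

Scheduling on the speed, as for the friction model of Datar et al. (2023), is of this type.

**Definition 1.** Fix $K_\psi\ge0$. A network $(\mathcal L,\mathcal V_l,\psi,r)$ is *admissible* if:

(a) $\psi\in\mathcal S(m_\psi,L_\psi)$ for some $0<m_\psi\le L_\psi$, and its Hessian is $K_\psi$-Lipschitz;

(b) $\mathcal L+m_\psi E\succeq mI$, and the diagonal entries of $\mathcal L+L_\psi E$ are at most $D$;

(c) $d=1$, or $r=0$, or $\psi$ is quadratic.

Let $\mathbb H$ be the set of symmetric matrices $H\succeq mI$, of any size, for which $P=I-H/D$ has non-negative entries and row sums at most one. By the Perron–Frobenius theorem, $P$ has spectral radius at most $1-m/D$. Hence $H\preceq LI$.

**Remark 1.** It follows that $f\in\mathcal S(m,L)$ for every admissible network. Conversely, the conditions $\mathcal L+m_\psi E\succeq mI$ and $\mathcal L+L_\psi E\preceq LI$ used by Datar et al. (2023) imply (b) with $L$ replaced by $2L-m$.

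Let $x=\eta-\eta_*$ be the deviation from the rest state at the minimizer of $f$. Separating the linear part gives
$$\dot x=\mathcal Ax+\Phi(x).$$
For $\|x\|_\infty\le\bar c$, the Lipschitz assumptions give $|\Phi_i(x)|\le K(|x_i|^2+\sum_k|\mathcal L_{ik}||x_k|^2)$. The absolute row and column sums of $\mathcal L$ are at most $2D$. Therefore
$$\|\Phi(x)\|_{[s]}\le K_1\|x\|_{[s/2]}^2, \tag{3}$$
with one constant $K_1>0$ for all admissible networks.

By Definition 1(c), the field Hessians at the equilibrium positions are scalars or are all equal. After an orthogonal change of spatial axes, $\mathcal A$ is thus a direct sum of $d$ matrices
$$\mathcal A_H=I_N\otimes A+H\otimes BC,\qquad H\in\mathbb H .$$

**Definition 2.** For $0<c\le\bar c$, the *safe radius* of a network is the supremum of all $R$ such that $\|x(0)\|_\infty\le R$ implies $\|x(t)\|_\infty\le c$ for all $t\ge0$ and $x(t)\to0$. Its infimum over admissible networks with at most $N$ vehicles is denoted by $R_N(c)$.

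**Problem 1.** Determine how fast $R_N(c)$ decays with $N$, and how much convergence rate must be given up to slow this decay.

## 3. Review of Supporting Results

The following estimate is contained in the proof of Theorem 6 and in Lemma 7 of the cited paper.

**Theorem 1** (Datar et al., 2023). *Suppose that their single-vehicle LMI is feasible on $\mathcal P$ for given $m,L$, noise level $\delta\ge0$ and rate $\alpha>0$. Then there is an $M$, independent of $N$, such that*
$$|x(t)|\le Me^{-\alpha t}|x(0)| \tag{4}$$
*for all $f\in\mathcal S(m,L)$, all scheduling trajectories in $\mathcal P^N$ and all noise with $|e|\le\delta|\nabla f(y)|$.*

As in their Theorem 8, this yields $R_N(c)\ge c/(M\sqrt N)$. Applied to one vehicle with frozen scheduling and a quadratic field, (4) also implies the Hurwitz condition in Assumption 1(c). Only this weaker condition is needed before Section 4.5.

## 4. Main Analysis Results

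The exponent is defined first, and a growth bound valid for all networks is derived. Networks that attain it are constructed next. Theorem 6 combines the two, and Theorems 7 and 8 treat the choice of controller and of graph.

### 4.1 The exponent and a uniform growth bound

Define $a_0>0$ by $\cosh a_0=(L+m)/(L-m)$. For $a\ge a_0$ and $0<s\le1/2$, write $\sigma=1-2s$ and let
$$\mathcal E(a,s)=\Big\{D\Big(1-\frac{\cosh z}{\cosh a}\Big):|\operatorname{Re}z|\le\sigma a\Big\},\qquad \Omega_s=\bigcup_{a\ge a_0}\mathcal E(a,s).$$
The set $\mathcal E(a,s)$ is a filled ellipse with center $D$ and semi-axes $D\cosh(\sigma a)/\cosh a$ and $D\sinh(\sigma a)/\cosh a$. Both are at most $2De^{-2sa}$, so $\Omega_s$ is compact and connected. As $s\uparrow1/2$, the sets $\Omega_s$ shrink to $\Omega_{1/2}=[m,L]$. As $s\downarrow0$, they exhaust the open disc $|\mu-D|<D$.

Define the non-increasing function
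$$\Lambda(s)=\max\{\operatorname{Re}\lambda:\ \lambda\in\operatorname{spec}(A+\mu BC),\ \mu\in\Omega_s\}$$
and the exponent
$$\gamma=\sup\big(\{0\}\cup\{s:\Lambda(s)\ge0\}\big). \tag{5}$$
Let $G(\lambda)=-C(\lambda I-A)^{-1}B$, and let $T=DG/(1+DG)$ be the complementary sensitivity of one vehicle at the gain $D$.

**Lemma 2.** *One has $\gamma<1/2$, $\Lambda(s)<0$ for $s>\gamma$, and $\Lambda(s)>0$ for $s<\gamma$. Moreover,*
$$\gamma=\max\Big\{0,\ \sup_{T(j\omega)\ne0}\ \sup_{a\ge a_0}\Big(\frac12-\frac1{2a}\Big|\operatorname{Re}\operatorname{arcosh}\frac{\cosh a}{T(j\omega)}\Big|\Big)\Big\}. \tag{6}$$
*In particular, $\gamma=0$ if and only if $|T(j\omega)|\le1$ for all $\omega$.*

*Proof.* The gains $\mu$ for which $A+\mu BC$ is Hurwitz form an open set containing $[m,L]$. This gives $\gamma<1/2$. The second claim follows from (5).

Write $\det(\lambda I-A-\mu BC)=\chi_0(\lambda)+\mu\chi_1(\lambda)$, so that $G=\chi_1/\chi_0$. A root with $\operatorname{Re}\lambda\ge0$ has $\chi_1(\lambda)\ne0$, since otherwise it would also be a root for $\mu=D$. Such roots are therefore exactly the solutions of $\mu=-1/G(\lambda)$ in the closed right half-plane.

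If $s<\gamma$, there is such a root for some $\mu\in\mathcal E(a,s')$ with $s'>s$. This $\mu$ is interior to $\mathcal E(a,s)$. Moving $\lambda$ slightly to the right shows that $\Lambda(s)>0$.

Since $\Omega_s$ is connected and contains $D$, one has $\Lambda(s)\ge0$ if and only if $-1/G(j\omega)\in\Omega_s$ for some $\omega$. The identity $-1/G=D(1-1/T)$ now gives (6). The last claim follows because the sets $\Omega_s$ exhaust the disc $|\mu-D|<D$. ∎

**Lemma 3.** *For $H\in\mathbb H$, $0<s\le1/2$ and $\mu\notin\Omega_s$,*
$$\|(\mu I-H)^{-1}\|_{[s]}\le1/\operatorname{dist}(\mu,\Omega_s). \tag{7}$$
*Consequently, for every $\ell>\Lambda(s)$ there is a $K$ such that all admissible networks satisfy*
$$\|e^{t\mathcal A}\|_{[s]}\le Ke^{\ell t},\qquad t\ge0. \tag{8}$$

*Proof.* For an angle $\varphi$, define $F_\varphi$ on $[1,\infty)$ by
$$F_\varphi(\cosh t)=\sqrt{\cosh^2(\sigma t)-\sin^2\varphi}=\max_{\theta}\operatorname{Re}\big(e^{-j\varphi}\cosh(\sigma t+j\theta)\big).$$
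The map $\cosh t\mapsto\cosh(\sigma t)$ has derivative $\sigma\sinh(\sigma t)/\sinh t$, which is non-negative and non-increasing for $t>0$. The map $X\mapsto\sqrt{X^2-\sin^2\varphi}$ is increasing and concave on $[1,\infty)$. Hence $F_\varphi$ is non-decreasing and concave.

Let $x\in\mathbb C^N$ have non-zero entries and $\|x\|_{[s]}=1$. Write $x_i=b_i^{2s}e^{j\theta_i}$ with $b_i>0$ and $\sum b_i^2=1$. The vector with entries $\hat x_i=b_i^{2-2s}e^{-j\theta_i}$ has dual norm one, and $\hat x^Tx=1$. Put
$$P=I-H/D,\qquad \nu_{ik}=P_{ik}b_ib_k\ge0,\qquad a_{ik}=\log(b_i/b_k).$$
The symmetry of $P$ gives
$$\hat x^TPx=\sum_{i,k}\nu_{ik}\cosh\big(\sigma a_{ik}+j(\theta_k-\theta_i)\big).$$
The spectral bound and the row sums give, respectively,
$$\nu:=\sum_{i,k}\nu_{ik}=b^TPb\le\frac1{\cosh a_0},\qquad \sum_{i,k}\nu_{ik}\cosh a_{ik}=\sum_{i,k}P_{ik}\frac{b_i^2+b_k^2}{2}\le1 .$$
If $\nu=0$, then $\hat x^THx=D\in\Omega_s$. Otherwise define $a\ge a_0$ by $\cosh a=1/\nu$. Jensen's inequality yields, for every $\varphi$,
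$$\operatorname{Re}\big(e^{-j\varphi}\hat x^TPx\big)\le\sum_{i,k}\nu_{ik}F_\varphi(\cosh a_{ik})\le\nu F_\varphi(1/\nu).$$
The right-hand side is the support function of the ellipse $1-\mathcal E(a,s)/D$. Hence $\hat x^THx\in\mathcal E(a,s)$, and
$$\|(\mu I-H)x\|_{[s]}\ge|\mu-\hat x^THx|\ge\operatorname{dist}(\mu,\Omega_s).$$
Vectors with zero entries are covered by continuity. This proves (7).

Now fix a cycle surrounding $\Omega_s$ on which all eigenvalues of $A+\mu BC$ have real part below $\ell$. Diagonalizing $H$ verifies that
$$e^{t\mathcal A_H}=\frac1{2\pi j}\oint(\mu I-H)^{-1}\otimes e^{t(A+\mu BC)}\,d\mu .$$
The first factor is bounded by (7). The second has fixed dimension and norm at most $Ke^{\ell t}$. This proves (8). ∎

### 4.2 Worst-case networks

For $a\ge a_0$, put $q=e^{2a}$ and $h=Dq/(q+1)$. Let $N_0=1$, $N_{k+1}=\lceil qN_k\rceil$, $\tau_0=0$ and $\tau_k=N_{k-1}/N_k$ for $k\ge1$. Then
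$$q^k\le N_k\le\frac{q^{k+1}}{q-1},\qquad 0\le q^{-1}-\tau_k\le q^{-k}. \tag{9}$$

The *layered network* of depth $n$ has layers $0,\dots,n$. The vehicles of layer $k$ are identified with the $N_k$ equal subintervals of $[0,1]$. An interval $J$ in layer $k$ is joined to an interval $J'$ in layer $k+1$ with weight $hN_k|J\cap J'|$. Only layer $n$ is informed, $r=0$, and $\psi(y)=h|y|^2/2$.

The number of neighbors of a vehicle is bounded independently of $n$. For integer $q$, the graph is the $q$-ary tree with equal weights. On vectors with the constant value $v_k$ on layer $k$, the matrix $H=\mathcal L+hE$ acts by
$$(Hv)_k=h(v_k-v_{k+1})+h\tau_k(v_k-v_{k-1}), \tag{10}$$
where $v_{n+1}$ is to be replaced by zero.

For $\mu\in\mathbb C$, let $v(\mu)$ be the infinite sequence with $v_{-1}=0$ and $v_0=1$ for which the right-hand side of (10) equals $\mu v_k$ for all $k\ge0$.

**Lemma 4.** *Layered networks are admissible. Given $0<s'<s\le1/2$ and $a_1\ge a_0$, there is a $K$ such that $|v_k(\mu)|\le Kq^{-s'k}$ for all $k\ge0$, $a\in[a_0,a_1]$ and $\mu\in\mathcal E(a,s)$.*

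*Proof.* The diagonal entries of $H$ are at most $h(1+1/q)=D$. For the positive vector $\bar v_k=q^{-k/2}$, (9) and (10) give, entrywise,
$$H\bar v\ge h(1-q^{-1/2})^2\bar v=D(1-1/\cosh a)\bar v\ge m\bar v .$$
The non-negative matrix $I-H/D$ therefore has spectral radius at most $1-m/D$. Hence $H\succeq mI$.

Write $\mu=D(1-\cosh z/\cosh a)$ with $|\operatorname{Re}z|\le\sigma a$. If $\tau_k$ is replaced by $1/q$, the recurrence has characteristic roots $e^{-a\pm z}$, of modulus at most $q^{-s}$. Thus $V_k=q^{s'k}(v_k,v_{k-1})^T$ satisfies $V_{k+1}=(S+S_k)V_k$, where $S$ ranges over a compact set of matrices with spectral radius below one. The powers of $S$ are uniformly bounded, and so is $\sum_k\|S_k\|$ by (9). The discrete Gronwall inequality bounds $V_k$ uniformly. ∎

The sequence $v(\mu)$ describes a wave that grows toward the root. It fails to be an eigenvector only at the leaves, so it is a pseudomode in the sense of Trefethen and Embree (2005). The next lemma cuts a true solution out of it. Its third estimate is what will control the non-linearity.

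**Lemma 5.** *Let $0<s_0<s_1<\gamma$. There is an $M_1\ge1$ with the following property. For almost every $s\in(s_1,\gamma)$ and all sufficiently large $N$, there are a layered network with at most $N$ vehicles, a time $t_*$ and a real solution of $\dot z=\mathcal A_Hz$ such that*
$$\|z(0)\|_\infty\le KN^{-s},\qquad \|z(t_*)\|_\infty\ge\tfrac12,\qquad \max_{0\le t\le t_*}\|z(t)\|_{[s_0]}\le M_1 .$$
*Here $K$ may depend on $s$, but $M_1$ does not.*

*Proof.* **Choice of $M_1$.** Choose $a_1\ge a_0$ such that $\mathcal E(a,s_1)$ contains only stabilizing gains for $a>a_1$. Apply Lemma 4 with $s=s_1$ and some $s'\in(s_0,s_1)$. By (9), the part of $v(\mu)$ on layer $k$ has $[s_0]$-norm at most $Kq^{-(s'-s_0)k}$. Summing over the layers gives an $M_1$ such that
$$\|v(\mu)\|_{[s_0]}\le M_1-1 \tag{11}$$
for all depths, all $a\in[a_0,a_1]$ and all $\mu\in\mathcal E(a,s_1)$.

**Choice of the wave.** Being monotone, $\Lambda$ is differentiable almost everywhere. Let $s\in(s_1,\gamma)$ be a point of differentiability, and put $\ell=\Lambda(s)>0$ and $p=-\Lambda'(s)\ge0$. Choose $a$, $\mu\in\mathcal E(a,s)$ and an eigenpair $(A+\mu BC)w=\lambda w$ with $\operatorname{Re}\lambda=\ell$. Normalize it so that $|w|=1$ and $|\operatorname{Re}w|\ge1/\sqrt2$. Necessarily $a\le a_1$, so (11) applies to $v=v(\mu)$.

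Take $\theta>0$ so small that $s\pm\theta\in(s_1,\gamma)$ and
$$\Lambda(s\pm\theta)<\ell_\pm:=\ell\mp p\theta+\ell\theta/2 .$$
Then $\ell_+>0$ and $\ell_->\ell$. Put $\theta'=\ell\theta/(4(p+\ell))$. By Lemma 4, $|v_k|\le Kq^{-(s-\theta')k}$.

For large $t_*$, take the depth $n=\lceil(p+\ell)t_*/\log q\rceil$ and define $\xi(t)=e^{\lambda(t-t_*)}v\otimes w$ on layers $0,\dots,n$. With $\mathbf 1_n$ the indicator of layer $n$, (10) gives
$$\dot\xi=\mathcal A_H\xi-e^{\lambda(t-t_*)}\zeta,\qquad \zeta=hv_{n+1}\mathbf 1_n\otimes BCw. \tag{12}$$
Split $\xi(0)=\xi^{\rm in}+\xi^{\rm out}$, where $\xi^{\rm in}$ is the part on the layers with $q^k<e^{(p-\ell)t_*}$. This part may be empty. The solution $Z(t)=e^{t\mathcal A_H}\xi^{\rm out}$ satisfies
$$Z(t)-\xi(t)=-e^{t\mathcal A_H}\xi^{\rm in}+\int_0^te^{(t-\tau)\mathcal A_H}e^{\lambda(\tau-t_*)}\zeta\,d\tau. \tag{13}$$

**Error estimates.** The two terms are measured in different norms. By (9) and the bound on $v_k$,
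$$\|\xi^{\rm in}\|_{[s+\theta]}\le Ke^{-\ell t_*+(\theta+\theta')(p-\ell)t_*},\qquad \|\zeta\|_{[s-\theta]}\le Ke^{-(\theta-\theta')(p+\ell)t_*}.$$
Apply (8) in these norms with the rates $\ell_+$ and $\ell_-$. For $t\le t_*$, the two terms in (13) are at most $Ke^{\varepsilon_1t_*}$ and $Ke^{\varepsilon_2t_*}$, where
$$\varepsilon_1=\ell_+-\ell+(\theta+\theta')(p-\ell)=-\ell\theta/2+\theta'(p-\ell)\le-\ell\theta/4,$$
$$\varepsilon_2=\ell_--\ell-(\theta-\theta')(p+\ell)=-\ell\theta/4 .$$
Both norms dominate $\|\cdot\|_{[s_0]}$. Hence $\max_{t\le t_*}\|Z(t)-\xi(t)\|_{[s_0]}\to0$ as $t_*\to\infty$. The root component of $\xi(t_*)$ is $w$. Together with (11), this proves the second and third estimates for $z=\operatorname{Re}Z$.

Finally,
$$\|z(0)\|_\infty\le Ke^{-\ell t_*-(s-\theta')(p-\ell)t_*}\le Ke^{-s(p+\ell)t_*},$$
because $\theta'(p-\ell)\le\ell\theta/4\le(1-2s)\ell$. By (9), the network has at most $K'e^{(p+\ell)t_*}$ vehicles for a constant $K'$. Choosing $t_*$ so that this bound equals $N$ proves the first estimate. ∎

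### 4.3 The safe radius of qLPV networks

**Theorem 6.** *Let Assumption 1 hold and let $\gamma$ be given by (6). There is a $c_0>0$ such that, for every $c\in(0,c_0]$,*
$$\lim_{N\to\infty}\frac{\log R_N(c)}{\log N}=-\gamma .$$

*Proof.* **Lower bound.** Let $s\in(\gamma,1/2]$. By Lemmas 2 and 3, there are $M\ge1$ and $b>0$ with $\|e^{t\mathcal A}\|_{[s]}\le Me^{-2bt}$ for all admissible networks. By (3), $\|\Phi(x)\|_{[s]}\le K_1\|x\|_{[s]}^2$.

Put $c'=\min\{c,b/(MK_1)\}$. As long as $\|x\|_{[s]}\le c'$, Gronwall's inequality gives
$$\|x(t)\|_{[s]}\le Me^{-bt}\|x(0)\|_{[s]}.$$
If $\|x(0)\|_{[s]}\le c'/(2M)$, this estimate persists for all $t$. Therefore $R_N(c)\ge c'N^{-s}/(2M)$. Since $R_N(c)\le c$, the case $\gamma=0$ is settled.

**Upper bound.** Let $\gamma>0$. Since $\gamma<1/2$, we can fix $s_0$ and $s_1$ with
$$s_0<s_1<\gamma<2s_0\le1/2 .$$
By (3), the non-linearity maps the norm $[s_0]$, in which the wave is bounded, into the norm $[2s_0]$, in which all networks are uniformly stable. Indeed, Lemma 3 gives an $M_2$ with $\int_0^\infty\|e^{t\mathcal A}\|_{[2s_0]}\,dt\le M_2$.

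Take $M_1$, $s$ and $z$ from Lemma 5, place $z$ on the first spatial axis, and put
$$\varepsilon=\min\Big\{\frac{\bar c}{2M_1},\ \frac1{16K_1M_2M_1^2}\Big\}.$$
Let $x$ solve the non-linear dynamics with $x(0)=\varepsilon z(0)$. As long as $t\le t_*$ and $\|x\|_{[s_0]}\le2\varepsilon M_1$, variation of constants and (3) give
$$\|x(t)-\varepsilon z(t)\|_{[s_0]}\le\|x(t)-\varepsilon z(t)\|_{[2s_0]}\le M_2K_1(2\varepsilon M_1)^2\le\varepsilon/4 .$$
Thus $\|x(t)\|_{[s_0]}\le\varepsilon M_1+\varepsilon/4<2\varepsilon M_1$, and the estimate persists up to $t_*$. It follows that $\|x(t_*)\|_\infty\ge\varepsilon/4$.

The number $c_0=\varepsilon/5$ is independent of $s$ and $N$. For $c\le c_0$ and large $N$, we have shown that $R_N(c)\le KN^{-s}$. Letting $s$ approach $\gamma$ in both bounds completes the proof. ∎

**Remark 2.** The condition $|T(j\omega)|\le1$ for $\gamma=0$ is the classical string stability condition for predecessor following (see Seiler et al., 2004). It appears here although all couplings are symmetric. On a tree with large branching number, a vehicle responds almost only to its children, so the layers behave like a directed string of length proportional to $\log N$.

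### 4.4 Trade-off with the convergence rate

The worst-case local convergence rate for gains in $[m,L]$ is $\alpha_{\rm loc}=-\Lambda(1/2)$. Rescaling time changes this rate without changing $\gamma$, so a bandwidth $\omega_b>0$ is fixed by requiring
$$|DG(j\omega)|\le1/4\qquad\text{for }|\omega|\ge\omega_b. \tag{14}$$
Let $\kappa=L/m$. Let $\alpha^*(\kappa,\bar\gamma)$ be the supremum of $\alpha_{\rm loc}$ over all real triples $(A,B,C)$, of any order, that satisfy the Hurwitz condition, (14) and $\gamma\le\bar\gamma$, and have $A$ singular. Singularity is the integral action implied by Assumption 1(a).

**Theorem 7.** *For $0<\bar\gamma<1/2$, as $\kappa\to\infty$,*
$$\alpha^*(\kappa,\bar\gamma)=\kappa^{-\beta+o(1)},\qquad \beta=\frac{\pi}{2\pi-2\arcsin(1-2\bar\gamma)} .$$
*This exponent can be approached by placing an integrator and a stable filter in front of any given tracking loop $W$ that is real rational, proper and stable with $W(0)=1$.*

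The exponent runs from $\beta=1$ as $\bar\gamma\to0$, the rate of gradient descent, to the accelerated value $\beta=1/2$ as $\bar\gamma\to1/2$. Full acceleration therefore forces essentially the whole loss $N^{-1/2}$.

Once $\Omega_s$ is known, the proof uses classical ideas. The upper bound is a conformal mapping argument in the spirit of Khargonekar and Tannenbaum (1985); see Azizian et al. (2020) for the role of spectral shapes in acceleration. The design is the constant-phase loop of Bode (1945).

*Proof.* Scale the gains so that $D=1$ and $m=2/(\kappa+1)$.

**Upper bound.** Fix $0<\beta'<\beta$. Choose $s\in(\bar\gamma,1/2)$ and $0<\phi'<\arcsin(1-2s)$ with $\beta'(\pi-\phi')<\pi/2$. By Lemma 9 in the Appendix, there is an $r_0\in(0,1)$ such that, for small $m$,
$$\Sigma=\{m+z:\ |z|\le r_0,\ |\arg z|\le\phi'\}\subset\Omega_s .$$
On the complement of $\Sigma$ in the Riemann sphere, define
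$$U(\mu)=\min\{1,K_2\operatorname{Re}(m-\mu)^{\beta'}\}\quad\text{if }|\mu-m|<r_0,$$
and $U=1$ otherwise. In the first region, $\operatorname{Re}(m-\mu)^{\beta'}\ge\cos(\beta'(\pi-\phi'))|\mu-m|^{\beta'}$. We can thus choose $K_2$, independently of $m$, so that $U=1$ for $|\mu-m|\ge r_0/2$. Then $U$ is continuous, positive and superharmonic.

Consider any feasible design. Since $\Lambda(s)<0$, the function $\mu(\lambda)=-1/G(\lambda)$ avoids $\Sigma$ on the closed right half-plane. By (14), $U(\mu(j\omega))=1$ for $|\omega|\ge\omega_b$. Comparison with the harmonic measure of these frequencies gives
$$U(\mu(\lambda))\ge\tfrac2\pi\arctan(\lambda/\omega_b),\qquad\lambda>0. \tag{15}$$

On the disc $|\lambda|<\alpha_{\rm loc}$, the function $\mu$ avoids $[m,L]$. Also $\mu(0)=0$, because $A$ is singular. Hence $Q=(1-\mu/m)/(1-\mu/L)$ avoids $(-\infty,0]$ and $\infty$, and $\sqrt Q$ has positive real part with $\sqrt{Q(0)}=1$. The Schwarz lemma gives $|Q(\alpha_{\rm loc}/3)|\le4$.

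Since $\mu=m(1-Q)/(1-Q/\kappa)$, we get $|\mu(\alpha_{\rm loc}/3)|\le10m$ for $\kappa\ge8$. For small $m$, (15) now yields
$$\tfrac2\pi\arctan\big(\alpha_{\rm loc}/(3\omega_b)\big)\le K_2(11m)^{\beta'} .$$
Thus $\alpha^*=O(\kappa^{-\beta'})$.

**Lower bound.** Let $\phi=\arcsin(1-2\bar\gamma)$. Fix $0<\theta<1-2\phi/\pi$ and $\vartheta>0$ with $\theta\pi/2+3\vartheta\le\pi/2-\phi$. For small $\varepsilon>0$, put
$$Y_0(\lambda)=\Big(\frac{\lambda+1}{\lambda+\varepsilon}\Big)^{\theta},\qquad \Pi=\{\operatorname{Re}\lambda\ge-\varepsilon/2\}.$$
The function $Y_0$ is analytic and non-zero near $\Pi\cup\{\infty\}$, and $|\arg Y_0|\le\theta\pi/2$ on $\Pi$. By Runge's theorem, there is a proper real rational $Y$ without poles in $\Pi$ such that $|\arg(Y/Y_0)|\le\vartheta$ and $1/2\le|Y/Y_0|\le2$ on $\Pi$.

Choose $\omega_1\in(0,\omega_b]$ so that $|\arg W|\le\vartheta$ and $|W|\ge1/2$ on $|\lambda|\le\omega_1$. Take a minimal realization of $G=kYW/\lambda$. A small $k>0$, independent of $\varepsilon$, ensures that $|G|\le1/4$ on $\Pi\cap\{|\lambda|\ge\omega_1\}$. In particular, (14) holds.

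For $0<|\mu|\le2$, any closed-loop eigenvalue $\lambda\in\Pi$ then satisfies $|\lambda|<\omega_1$ and
$$-\lambda=\mu kY(\lambda)W(\lambda)\ne0,\qquad |\arg(-\lambda)|\le|\arg\mu|+\pi/2-\phi-\vartheta. \tag{16}$$
By Lemma 9, $|\arg\mu|\le\phi$ on $\Omega_{\bar\gamma}$. Hence $\Lambda(\bar\gamma)<0$ and $\gamma\le\bar\gamma$.

Now set $\varepsilon^{1+\theta}=mk/20$ and let $\mu\in[m,L]$. If such an eigenvalue had $|\lambda|\le\varepsilon$, then (16) would give $|\lambda|\ge mk\varepsilon^{-\theta}/16>\varepsilon$, a contradiction. So $|\lambda|>\varepsilon$, and (16) gives $\operatorname{Re}\lambda\le-\varepsilon\sin\phi$. Therefore $\alpha_{\rm loc}\ge\varepsilon\min\{1/2,\sin\phi\}$, which is of order $\kappa^{-1/(1+\theta)}$. As $\theta\uparrow1-2\phi/\pi$, the exponent $1/(1+\theta)$ tends to $\beta$. ∎

### 4.5 Graphs of subexponential growth

The layered networks grow exponentially, and some such growth is needed for any loss. The next result is a non-linear, time-varying counterpart of the $p$-independence theorem of Bauer et al. (2013). Its proof uses a propagation bound of the type introduced by Lieb and Robinson (1972).

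**Theorem 8.** *Let Assumption 1 and the hypothesis of Theorem 1 hold, and let the noise satisfy $|e_i|\le\delta|\nabla_if(y)|$ for each $i$. Consider admissible networks in which every ball of radius $k$ contains at most $V(k)$ vehicles, where $\log V(k)=o(k)$. There is an $M'$, independent of the network, such that $\|x(0)\|_\infty<\bar c/M'$ implies*
$$\|x(t)\|_\infty\le M'e^{-\alpha t/2}\|x(0)\|_\infty,\qquad t\ge0.$$
*In particular, the safe radius is at least $c/M'$.*

*Proof.* Consider a solution on an interval on which $\|x\|_\infty\le\bar c$. Write $e_i=\Delta_i(t)\nabla_if(y)$ with $\|\Delta_i(t)\|\le\delta$, and regard $\Delta_i(t)$ and $\rho_i(t)$ as given functions of time. The resulting system has the equilibrium $0$. Its $i$-th right-hand side depends only on vehicle $i$ and its neighbors, with a uniform Lipschitz constant $K_3$ in the maximum norm.

Fix $i$ and $k$. Let $x'$ solve this system with $x'(0)=x(0)$ on the ball of radius $k$ around $i$, and $x'(0)=0$ elsewhere. Theorem 1 applies to $x'$ and gives
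$$|x_i'(t)|\le M\sqrt{V(k)}\,e^{-\alpha t}\|x(0)\|_\infty .$$
Gronwall's inequality gives $\|x(t)-x'(t)\|_\infty\le e^{K_3t}\|x(0)\|_\infty$. Iterating the integral inequality $k$ times inside the ball improves this to
$$|x_i(t)-x_i'(t)|\le\frac{(K_3t)^k}{k!}e^{K_3t}\|x(0)\|_\infty\le e^{4K_3t-k}\|x(0)\|_\infty .$$
With $k=\lceil(4K_3+\alpha)t\rceil$, it follows that
$$\|x(t)\|_\infty\le\big(1+M\sqrt{V(k)}\big)e^{-\alpha t}\|x(0)\|_\infty .$$
By the growth condition, the bracket is at most $M'e^{\alpha t/2}$. For $\|x(0)\|_\infty<\bar c/M'$ the solution therefore never reaches the level $\bar c$, and the estimate holds for all $t$. ∎

## 5. Numerical Results

The values below are evaluations of (6) and involve no simulation. Consider the second-order reference dynamics of Datar et al. (2023) with ideal tracking,
$$G(\lambda)=\frac{k_p}{\lambda(\lambda+k_d)} .$$
By Lemma 2, $\gamma=0$ if and only if $k_d^2\ge k_p(L+m)$. At $\omega=\sqrt{k_pD}$ one has $1/T(j\omega)=j\tau$, where $\tau=k_d/\sqrt{k_pD}$. For $\kappa\ge4$, the choice $a=\log3$ in (6) gives
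$$\gamma\ge\frac12-\frac{\operatorname{arsinh}(5\tau/3)}{2\log3}\ge\frac12-\tau. \tag{17}$$

### 5.1 Effect of the damping gain

Take $k_p=1$ and the class $\mathcal S(1,70)$ used in that paper. The exponent vanishes exactly when $k_d\ge\sqrt{71}\approx8.43$. The circle criterion already gives the size-independent estimate (4), with $\delta=0$, for $k_d>\sqrt{70}-1\approx7.37$. At $k_d=8$, therefore, even a static multiplier certifies all network sizes, and yet the safe radius decays polynomially.

The fastest tuning for quadratic fields is $k_d=2$, for which (17) gives $\gamma>0.257$. For general $\kappa$ the fastest tuning is $k_d=2\sqrt{k_pm}$, and (17) gives $\gamma\ge1/2-\sqrt{8/(\kappa+1)}$. The exponent $1/2$ implicit in the earlier guarantee thus cannot be lowered uniformly over vehicles and field classes.

### 5.2 Comparison with the optimal filter

For this filter, $\alpha_{\rm loc}\le2k_pm/k_d$. Condition (14) implies $4k_pD\le\omega_b(\omega_b+k_d)$, and hence $k_pD/k_d\le\omega_b\max\{1/2,1/\tau\}$. If $\gamma\le\bar\gamma<1/2$, then (17) bounds $\tau$ from below, and so $\alpha_{\rm loc}=O(\kappa^{-1})$.

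The higher-order filters of Theorem 7 are polynomially faster for every $\bar\gamma\in(0,1/2)$. For example, $\bar\gamma=1/4$ permits the rate $\kappa^{-3/5+o(1)}$.

## 6. Conclusions and future work

A size-independent LMI does not give a size-independent safe region. The worst-case safe radius is $N^{-\gamma+o(1)}$, where $\gamma$ is determined by the frequency response of one vehicle at rest. The loss can be removed by using graphs of subexponential growth, or reduced at a cost in convergence rate whose exponent is given by Theorem 7.

The exact exponent has been established for noise-free gradients and weighted graphs. It remains open under vehicle-wise noise, and for unweighted graphs with a prescribed maximum degree.

## References

Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. (2020). Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602.

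Bauer, F., Hua, B., and Keller, M. (2013). On the $l^p$ spectrum of Laplacians on graphs. *Advances in Mathematics*, 248. arXiv:1211.6536.

Besselink, B. and Knorn, S. (2018). Scalable input-to-state stability for performance analysis of large-scale networks. *IEEE Control Systems Letters*, 2(3).

Bode, H.W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Datar, A., Mendez Gonzalez, A., and Werner, H. (2023). Gradient-based cooperative control of quasi-linear parameter varying vehicles with noisy gradients. *IFAC World Congress*, extended version on arXiv.

Figà-Talamanca, A. and Picardello, M.A. (1983). *Harmonic Analysis on Free Groups*. Marcel Dekker.

Haase, M., Kunstmann, P.C., and Vogt, H. (2016). On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. arXiv:1603.08862.

Khargonekar, P.P. and Tannenbaum, A. (1985). Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30(10).

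Lieb, E.H. and Robinson, D.W. (1972). The finite group velocity of quantum spin systems. *Communications in Mathematical Physics*, 28.

Liskevich, V.A. and Perelmuter, M.A. (1995). Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society*, 123.

Seiler, P., Pant, A., and Hedrick, K. (2004). Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control*, 49(10).

Sturm, K.-T. (1993). On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds. *Journal of Functional Analysis*, 118.

Tegling, E., Bamieh, B., and Sandberg, H. (2023). Scale fragilities in localized consensus dynamics. *Automatica*, 153. arXiv:2203.11708.

Trefethen, L.N. and Embree, M. (2005). *Spectra and Pseudospectra*. Princeton University Press.

## Appendix

### Shape of $\Omega_s$ near the origin

**Lemma 9.** *Let $D=1$, $0<s<1/2$ and $\phi=\arcsin(1-2s)$. Then $|\arg\mu|\le\phi$ on $\Omega_s$. For every $\phi'\in(0,\phi)$ there is an $r_0\in(0,1)$ such that, for all small $m$, the set $\Omega_s$ contains $\{m+z:|z|\le r_0,\ |\arg z|\le\phi'\}$.*

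The first statement recovers the sector of Liskevich and Perelmuter (1995).

*Proof.* Recall that $\sigma=\sin\phi$. The Cauchy–Schwarz inequality and $\sinh(\sigma a)\le\sigma\sinh a$ give
$$\cosh(\sigma a)\cos\theta+\cot\phi\,\sinh(\sigma a)|\sin\theta|\le\sqrt{1+\sinh^2(\sigma a)/\sigma^2}\le\cosh a .$$
Thus $\operatorname{Re}\mu\ge\cot\phi\,|\operatorname{Im}\mu|$ on the boundary of each ellipse, which proves the first statement.

The support function $\nu F_\varphi(1/\nu)$ from the proof of Lemma 3 is concave in $\nu=1/\cosh a$, being the perspective of a concave function. A convex combination of points from two ellipses therefore lies in the ellipse whose parameter $\nu$ is the same convex combination. Hence $\Omega_s$ is convex.

The choice $z=a(\sin\phi+j\cos\phi)$ gives the point
$$\mu_1=1-\frac{\cosh z}{\cosh a}=a^2\cos\phi\,e^{-j\phi}+O(a^4)$$
of $\mathcal E(a,s)$. Fix $a$ so small that $\phi'<|\arg\mu_1|<\pi/2$. For all small $m$ one has $a_0\le a$, so $\Omega_s$ contains the triangle with vertices $m$, $\mu_1$ and $\bar\mu_1$. The second statement follows with $r_0=\operatorname{Re}\mu_1/2$. ∎
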